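# The Price of Privacy in Cooperative Bandits on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents who play the same $K$-armed stochastic bandit and communicate over a network with delays, while each keeps its rewards differentially private from the others. Dubey and Pentland bound the group regret by a logarithmic term times a clique covering number, plus a cost per agent of order at least $D+1/\epsilon$, where $D$ is the diameter. We show that the true cost for an agent is a local quantity, which we call its *privacy radius*. Our decentralized algorithm has an order-optimal logarithmic term, shared equally among the agents, and a horizon-free additive term governed by this radius. A lower bound shows that every agent on every graph must pay its radius. For fixed $K$ and large $M$, the cost is $\Theta(\epsilon^{-2/(d+2)})$ on a $d$-dimensional grid and $O(\epsilon^{-2/3})$ on any connected graph. If the graph is unknown, the additive term grows by a factor $O(\ln M)$. The same algorithm tolerates contaminated rewards.

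**Keywords:** multi-armed bandits; differential privacy; distributed algorithms; robustness

## 1 Introduction

Agents that face the same decision problem learn faster by pooling their observations. If the observations are sensitive, each agent must add noise before sharing them. This noise can be averaged out over many agents, but reaching many agents takes time. The cost of privacy should therefore depend on the shape of the network.

Dubey and Pentland [7] introduced a private cooperative bandit problem on a graph $\mathcal G$. Their main theorem bounds the group regret by

$$
\bar\chi(\mathcal G_\gamma)\sum_{k:\Delta_k>0}\frac{8\ln T}{\Delta_k}+\Big(\sum_k\Delta_k\Big)\Big(\bar\chi(\mathcal G_\gamma)(M\gamma+2)+M\big(\tfrac1\epsilon+\zeta(1.5)\big)\Big). \tag{1}
$$

Here $\Delta_k$ is the gap of arm $k$, messages travel $\gamma\ge1$ hops, and $\bar\chi(\mathcal G_\gamma)$ is the clique covering number of the $\gamma$-th power of $\mathcal G$. Since $\gamma\bar\chi(\mathcal G_\gamma)\ge D/2$, the additive cost per agent is at least of order $K(D+1/\epsilon)$ when the gaps are constant. We replace this cost by one that is optimal on every graph. Our contributions are as follows.

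1. We give an anytime algorithm, Private Team Sampling, whose group regret under approximate privacy is
$$O\Big(\sum_{k:\Delta_k>0}\frac{\ln (KT)}{\Delta_k}\Big)+\tilde O\Big(\sum_m(\tau_m+\sqrt K)\Big).$$
The second term does not depend on $T$ or on the gaps. The privacy radius $\tau_m$ is determined by the sizes of the balls around agent $m$. The guarantee holds agent by agent and extends to pure privacy (Theorem 1).

2. We prove that every private protocol with small enough $\delta$ makes agent $m$ pay $\Omega(\min\{T,\tau_m\})$, even if the graph is known and the gaps are constant (Theorem 2).

3. We show that the same algorithm tolerates Huber contamination of the reported rewards (Theorem 3). Combining privacy with this form of robustness was left open in [7].

We first fix the model, then treat the private and byzantine settings, and close with examples and related work. Full proofs are in the Appendix.

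## 2 Background and Preliminaries

**The Cooperative Stochastic Bandit.** There are $K\ge2$ arms, with independent rewards in $[0,1]$ and means $\mu_k$. Let $\mu_*=\max_k\mu_k$ and $\Delta_k=\mu_*-\mu_k$. In round $i$, agent $m\in[M]$ pulls an arm $A_{m,i}$. The individual and group regrets are
$$R_m(T)=\mathbb E\sum_{i\le T}\Delta_{A_{m,i}},\qquad R_{\mathcal G}(T)=\sum_mR_m(T).$$
We write $L=\log_2(2K)$. The letters $c,C$ and the symbol $\lesssim$ refer to universal constants.

**Communication Protocol.** The agents are the vertices of a connected undirected graph $\mathcal G$ of diameter $D$. After each pull, an agent may send its neighbors any message, including anything it has received. This corresponds to $\gamma\ge D$ in (1). Let $B(m,t)$ be the ball of radius $t$ around $m$, and let $b_m(t)=|B(m,t)|$. Connectivity gives $b_m(t)\ge\min\{t+1,M\}$.

We treat two settings together. If the agents know $\mathcal G$, put $\kappa=1$. If they know only their own labels and a common bound $\bar M\ge\max\{M,2\}$, put $\kappa=2\lceil\log_2\bar M\rceil$.

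**The Privacy Radius.** For $\epsilon\in(0,1]$, define
$$
\psi(b)=\frac1\epsilon\Big(\sqrt{\frac Kb}+\frac Kb\Big),\qquad 
\tau_m=\max\Big\{1,\ \max_{t\in\mathbb N}\min\{t,\psi(b_m(t))\}\Big\}.
$$
Informally, $b$ private agents need about $\psi(b)$ rounds to find a clearly best arm. The radius $\tau_m$ is the time at which agent $m$ can hear from enough agents to do so. Taking $t$ large shows that $\tau_m\ge\psi(M)$, and connectivity gives
$$
\tau_m\le (K/\epsilon^2)^{1/3}+(K/\epsilon)^{1/2}+\psi(M). \tag{2}
$$

## 3 Private Cooperative Bandits

### 3.1 Differential Privacy

The messages in [7] contain pull counts, so they reveal the actions. We therefore protect the whole *transcript*, which consists of all actions and all messages. Agents have independent private coins, and any public coins belong to the transcript. Each agent reads its rewards from a table with one row per round and one column per arm.

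**Definition 1 (Private protocol).** Let $\epsilon\in(0,1]$ and $\delta\in[0,1/2]$. A protocol is $(\epsilon,\delta)$-private if the following holds for every agent $u$ and every behavior of the other agents. For any two tables of $u$ that differ in one row, the laws $P,P'$ of the transcript satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$.

**The Laplace Mechanism.** By *noise* we mean a variable with density proportional to $e^{-\epsilon|z|}$ on $|z|\le z_\delta$, where $z_\delta=\epsilon^{-1}\ln(2/\delta)$ and $z_0=\infty$. Adding noise to a sum of rewards is $(\epsilon,\delta)$-private [8]. Indeed, a shift by at most $1$ changes the density by a factor of at most $e^\epsilon$ on the common support. The mass outside that support is at most $\delta(e-1)/(4-2\delta)\le\delta$.

### 3.2 Private Message-Passing

Agents exchange *states*. A state has a level $\ell$, a resolution $\lambda_\ell=4^{-\ell}$, and estimates $\hat\mu_k$. Initially $\ell=0$ and all $\hat\mu_k=0$. From the estimates held at each level, define
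$$
x_{k,\ell}=\lambda_\ell+\max_l\hat\mu_l-\hat\mu_k,\qquad y_{k,\ell}=\min_{i\le\ell}x_{k,i},\qquad h_{k,\ell}=\log_2\frac{2Ky_{k,\ell}}{\lambda_\ell}.
$$
These are a gap estimate, a target accuracy and a confidence exponent. They satisfy $\lambda_\ell\le y_{k,\ell}\le1$ and $L\le h_{k,\ell}\le L+2\ell$. We drop indices when they are clear.

The state *recommends* the nonempty set $\mathcal A_\ell=\{k:x_{k,\ell}\le4\lambda_\ell\}$. An arm is *due* if it has never been sampled, or if $h/y$ is at least twice its value at the arm's last sampling.

Let $C_0$ be a large universal constant. Put $\Lambda=4\log_2(C_0K/(\epsilon\delta))$, which is infinite when $\delta=0$.

> **Algorithm 1: Team Update.** Input: a state at level $\ell$, a team of $b$ agents with a center, and a block length $t$.
>
> 1. For every arm, compute
> $$n_k=\Big\lceil C_0\Big(\Big(1+\frac1{\epsilon^2t}\Big)\frac{h_k}{y_k^2}+\frac{\min\{h_k,\Lambda\}}{\epsilon y_k}\Big)\Big\rceil .$$
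> 2. If $\sum_{k\in[K]}n_k>bt$, the team *stalls* and returns the state unchanged. Otherwise it *advances* by steps 3–5.
> 3. The center writes $n_k$ consecutive copies of each due arm into a $b\times t$ array, row by row, and leaves the other cells blank. It assigns the rows to the members by a uniformly random cyclic shift.
> 4. Each member plays its row. For each arm in the row, it sends the center the sum of the corresponding rewards plus fresh noise.
> 5. For each due arm, $\hat\mu_k$ becomes the total received divided by $n_k$. The level becomes $\ell+1$.

Teams will be disjoint balls around the following centers.

**Lemma 1 (Centers).** In $O(\kappa t)$ rounds, the agents can deterministically choose centers at pairwise distance more than $2t$ such that every agent $m$ has a center $c$ within distance $2\kappa t$ with $b_c(t)\ge b_m(t)$.

*Proof.* If $\mathcal G$ is known, choose centers greedily in decreasing order of $b_v(t)$.

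Otherwise we use the ruling set procedure of [1]. Give $v$ the $\kappa$-bit key $(b_v(t)-1,\,v-1)$, and process the bits starting from the least significant. At step $i$, a surviving agent whose bit $i$ is $0$ withdraws if some surviving agent within distance $2t$ has bit $i$ equal to $1$ and the same higher bits.

Two agents within distance $2t$ cannot both survive the step of their highest differing bit. A withdrawing agent points to an agent with a larger key that survives that step. Following at most $\kappa$ pointers leads from $m$ to the required center. ∎

### 3.3 Private Team Sampling

Each agent holds a state together with a *score*, which records how slow the teams behind that state have been. Put $\pi(b)=\psi(b)+\sqrt K$.

> **Algorithm 2: Private Team Sampling.** Every agent starts with the initial state and score $1$. In any round in which Algorithm 1 assigns it no arm, it pulls a uniformly random arm recommended by its state.
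>
> Phase $j=0,1,\dots$ has block length $t=2^j$. The agents first exchange adjacency lists for $O(t)$ rounds. This tells them whether $t\ge D$, and reveals $\mathcal G$ if so.
>
> **Local phase ($t<D$).**
> 1. Choose centers by Lemma 1. The team of center $c$ is $B(c,t)$. Let $b$ be its size and $s$ the score held by $c$.
> 2. If $\pi(b)>2s$, the team *idles* and outputs the state of $c$ with score $2s$.
> 3. Otherwise it runs Algorithm 1 on the state of $c$ and outputs the result with score $\max\{s,\pi(b)\}$.
> 4. Each agent adopts the output of least score among centers within distance $6\kappa t$, breaking ties by label.
>
> **Global phase ($t\ge D$).** All agents form one team with center $1$, run Algorithm 1 on that center's state, and adopt the result. The score is unchanged.

Every step is given a fixed number of rounds. A local phase lasts $\Theta(\kappa t)$ rounds and a global phase lasts $\Theta(t)$ rounds.

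**Lemma 2 (Privacy Guarantee).** Algorithm 2 is $(\epsilon,\delta)$-private for every horizon.

*Proof.* Rewards affect an agent's outputs only through its noisy sums. Each reward enters at most one sum, which is chosen before the reward is seen. Change one row of the table. The transcript before the affected sum has the same law under both tables. Given that prefix, the sum is $(\epsilon,\delta)$-private. Given the prefix and the sum, the remainder again has the same law. This argument does not use the honesty of any other agent. ∎

**Theorem 1.** Let $L_\delta=\min\{\ln(KT),\ \ln^2(K/(\epsilon\delta))\}$. On every connected graph, for every agent $m$ and every $T$, Algorithm 2 satisfies
$$
R_m(T)\le\frac CM\sum_{k:\Delta_k>0}\Big(\frac{\ln(KT)}{\Delta_k}+\frac{L_\delta}{\epsilon}\Big)+C\kappa L^2\big(\tau_m+\sqrt K\big), \tag{3}
$$
$$
R_m(T)\le C\kappa L^2\Big(\sqrt{\frac{KT}M}+\tau_m+\sqrt K\Big)+\frac{CKL_\delta}{\epsilon M}. \tag{4}
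$$
In particular, for $\delta>0$,
$$
R_{\mathcal G}(T)\le C\sum_{k:\Delta_k>0}\frac{\ln(KT)}{\Delta_k}+C\kappa\ln^2\!\Big(\frac K{\epsilon\delta}\Big)\sum_m\big(\tau_m+\sqrt K\big). \tag{5}
$$

*Proof (sketch).* Scores do not depend on rewards, so every state passes through a deterministic sequence of teams. Along any such sequence, the errors of the gap estimates contract in $L^8$. This avoids a union bound over agents or rounds. The scores ensure that $m$ follows a fast sequence and never works for a slow team. A telescoping potential then sums the regret over levels. Appendices A–C give the full proof. ∎

**Remark 1 (Comparison with (1)).** The horizon-free privacy guarantee of [7] is approximate, at a level no better than the $\epsilon$ in (1). The counterpart of (1) is therefore (5). By (2), up to logarithms, the additive cost per agent for constant gaps falls from $K(D+1/\epsilon)$ to at most
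$$(K/\epsilon^2)^{1/3}+(K/\epsilon)^{1/2}+\psi(M).$$
The improvement concerns rates. Our constants are larger, and our additive term does not shrink with the gaps.

**Remark 2 (The logarithmic term).** Consider Bernoulli arms with means in $[1/4,3/4]$, and view the network as a single policy making $MT$ pulls. The term $\sum_k\ln T/\Delta_k$ is then necessary by [12]. For $\delta=0$, Azize et al. [2] prove that every consistent $\epsilon$-private policy has
$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\sum_{k:\Delta_k>0}\frac{\Delta_k}{\min\{\mathrm{kl}(\mu_k,\mu_*),\ \epsilon\Delta_k\}}.$$
So the term $\ln T/\epsilon$ in (3) is also necessary under pure privacy.

### 3.4 A Matching Lower Bound

Let $\nu^k$ be the Bernoulli instance in which arm $k$ has mean $1/2+1/48$ and all other arms have mean $1/2$.

**Theorem 2.** Let $\delta\le c\,\epsilon^6/K^3$. For every connected graph, every $(\epsilon,\delta)$-private protocol, every agent $m$ and every $T$,
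$$\frac1K\sum_kR_m(T;\nu^k)\ge c\min\{T,\tau_m\}.$$
Hence some instance $\nu^k$ has $R_{\mathcal G}(T)\ge c\sum_m\min\{T,\tau_m\}$.

*Proof (sketch).* Only agents in $B(m,t)$ can influence $m$ by time $t$. The likelihood ratio of the transcript factors over these agents, even for adaptive protocols. Privacy bounds each factor, and the first-order contributions cancel because each factor has mean one. Appendix D gives the full proof. ∎

Take $T=\lceil2K/\epsilon\rceil\ge\max_m\tau_m$. The first term of (5) is then $O(K\ln(K/\epsilon))$ on these instances. So once $M\ge CK\ln(K/\epsilon)$, any bound with that first term needs an additive term of order $\sum_m\tau_m$.

**Corollary 1.** Fix $K$. Let $M\ge K\ln^2(K/\epsilon)$ and $\delta\le c\,\epsilon^6/K^3$. On every known connected graph, the minimax regret of agent $m$ is
$$\Theta\Big(\min\big\{T,\ \sqrt{T/M}+\tau_m\big\}\Big),$$
with constants depending only on $K$. One protocol attains this for all agents and all horizons.

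*Proof.* We have $\ln(KT)\le2\ln(K/\epsilon)+2\epsilon\sqrt{T/K}$. The last term of (4) is therefore $O(\psi(M)+\sqrt{KT/M})$, which gives the upper bound.

For the lower bound, combine Theorem 2 with the standard bound $c\min\{T,\sqrt{KT/M}\}$. The latter follows from the reduction that opens Appendix D, applied with gap $\Delta=c\min\{1,\sqrt{K/(MT)}\}$. The average KL divergence from the instance with all means $1/2$ is then at most $4\Delta^2MT/K$, and Pinsker's inequality applies. ∎

## 4 Byzantine-Proof Bandits

As in [7], corruption occurs at the source. Each reward of a byzantine agent is independently replaced, with probability at most $\alpha$, by a draw from an unknown fixed distribution. The reported value is clipped to $[0,1]$ before it enters a sum, and the agent otherwise follows the protocol. Any subset of the agents may be byzantine. Let $\Delta_{\min}$ be the smallest positive gap.

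**Theorem 3.** Suppose that the optimal arm is unique and $\alpha\le\Delta_{\min}/5$. Then Algorithm 2, without knowledge of $\alpha$, is $(\epsilon,\delta)$-private and satisfies (3)–(5).

The proof is in Appendix E.

**Remark 3 (The contamination threshold).** The condition on $\alpha$ is necessary up to a constant. Two Bernoulli distributions whose means differ by at most $\alpha$ can be contaminated into the same distribution, which forces linear regret.

## 5 Examples

The table gives the order of the additive cost per agent on several known graphs. We take $K$ fixed, the gaps constant and $M\ge\epsilon^{-2}$.

| Graph | Bound (1) | Theorems 1 and 2 |
|---|---|---|
| Path or cycle | $M+1/\epsilon$ | $\epsilon^{-2/3}$ |
| Grid of fixed dimension $d$ | $M^{1/d}+1/\epsilon$ | $\epsilon^{-2/(d+2)}$ |
| Bounded-degree expander | $\ln M+1/\epsilon$ | $\ln(2/\epsilon)$ |
| Complete graph | $1/\epsilon$ | $1$ |

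The last column holds because, for fixed $K$, $\tau_m$ has the order of the least $t\ge1$ with $\epsilon t\sqrt{b_m(t)}\ge1$.

## 6 Related Work

**Multi-Agent Bandit Algorithms.** Without privacy, a graph-independent logarithmic term is known [15]. Barnea, Lancewicki and Mansour [4] prove individual regret $O(M^{-1}\sum_k\ln T/\Delta_k+K^2+K\sqrt{\ln T})$, and show that an additive $\sqrt K$ is needed in general. We take the idea of following a well-connected center from Bar-On and Mansour [3].

**Private Sequential Decision-Making.** Apart from [7], the closest result is that of Li and Song [13]. Rescaled to privacy level $\epsilon$, and for $T\ge K$, their decentralized algorithm has group regret
$$O\Big(\sum_{k:\Delta_k>0}\frac{\ln T}{\Delta_k}+\frac{K\sqrt M\ln^{3/2}T}{\epsilon}+MD\Big).$$
Theorem 1 removes the diameter and reduces the horizon-dependent privacy term to $K\ln(KT)/\epsilon$. Private gossip with heterogeneous rewards is studied in [18].

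Using each reward in only one noisy sum follows Sajed and Sheffet [16]. Definition 1 is a form of inter-silo record-level privacy [14]. In estimation under such constraints, $n$ samples at one site are known to be worth about $\min\{n,n^2\epsilon^2\}$ [6]. Our lower bound combines the product structure of transcripts, as used in [5], with a likelihood-ratio bound in the spirit of Karwa and Vadhan [11].

**Robust Sequential Decision-Making.** Sampling according to estimated gaps, with no permanent elimination, comes from Gupta, Koren and Talwar [9]. Privacy and robustness have been combined for a single learner [17] and for federated linear bandits with a server [10].

## 7 Conclusion

The additive cost of privacy for a cooperating agent is set by the growth of its neighborhoods. It can be attained together with an order-optimal logarithmic term and tolerance to contamination. We have not determined the exact dependence on $K$, or whether the factor $\ln M$ is needed on unknown graphs. Bounded message sizes and agents that forge relayed states also remain open.

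## References

[1] B. Awerbuch, A. Goldberg, M. Luby, S. Plotkin. Network decomposition and locality in distributed computation. FOCS 1989.

[2] A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613.

[3] Y. Bar-On, Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. NeurIPS 2019.

[4] I. Barnea, T. Lancewicki, Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. arXiv:2411.06501.

[5] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.

[6] T. T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint, 2024.

[7] A. Dubey, A. Pentland. Private and byzantine-proof cooperative decision-making. AAMAS 2020; arXiv:2205.14174.

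[8] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS 2020.

[9] A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT 2019.

[10] A. Jadbabaie, H. Li, J. Qian, Y. Tian. Byzantine-robust federated linear bandits. arXiv:2204.01155.

[11] V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. ITCS 2018.

[12] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.

[13] T. Li, L. Song. Privacy-preserving communication-efficient federated multi-armed bandits. arXiv:2111.01570.

[14] A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. arXiv:2106.09779.

[15] D. Martínez-Rubio, V. Kanade, P. Rebeschini. Decentralized cooperative stochastic bandits. NeurIPS 2019.

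[16] T. Sajed, O. Sheffet. An optimal private stochastic-MAB algorithm based on optimal private stopping rule. ICML 2019.

[17] Y. Wu, X. Zhou, Y. Tao, D. Wang. On private and robust bandits. arXiv:2302.02526.

[18] Z. Zhu, J. Zhu, J. Liu, Y. Liu. Federated bandit: a gossiping approach. arXiv:2010.12763.

## Appendix

Teams, scores and adoption decisions do not depend on rewards or coins. The state held by a given agent in a given phase has therefore passed through a deterministic sequence of teams, one per earlier phase. We call this sequence its *lineage*.

The bounds in Appendix A hold uniformly over lineages. Random quantities attached to a level that is not reached are set to zero, and pathwise inequalities refer to levels that are reached. We write $\|\cdot\|_p$ for the $L^p$ norm. In phase $j$ the level is at most $j$, so
$$h\le L+2j=\log_2(2Kt^2). \tag{6}$$

### A. Accuracy along a lineage

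**Lemma 3 (One estimate).** Suppose that arm $k$ is sampled with parameters $y,h$, and let $\xi=(|\hat\mu_k-\mu_k|/y-1/100)^+$ for the new estimate. Conditionally on the past, $\|\xi\|_8\le2^{-6h}$.

*Proof.* Write $n=n_k$ and let $u\ge1$. By Hoeffding's inequality, the noiseless average differs from $\mu_k$ by more than $uy/200$ with probability at most $2e^{-cC_0uh}$. The estimate also contains $q\le n/t+2$ independent noise variables. We treat them in two cases.

*Case 1: $h\le\Lambda$ or $y\le\epsilon$.* Here $\epsilon ny\ge C_0h$. We also have $\epsilon^2nty^2\ge C_0h$, so $\epsilon^2n^2y^2/q\ge C_0h/4$.

A Laplace variable $N$ satisfies $\mathbb Ee^{aN}\le e^{2a^2/\epsilon^2}$ for $|a|\le\epsilon/2$, and symmetric truncation only lowers this expectation. So the total noise exceeds $z$ in absolute value with probability at most
$$2\exp\big(-\min\{\epsilon^2z^2/(8q),\ \epsilon z/4\}\big).$$
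For $z=uny/200$, this is at most $2e^{-cC_0uh}$.

*Case 2: $h>\Lambda$ and $y>\epsilon$.* Here $\delta>0$ and $n\ge C_0z_\delta/y$. By (6) and the definition of $\Lambda$, we have $t\ge C_0/(\epsilon\delta)^2\ge C_0z_\delta/y$. The noise therefore changes the estimate by at most $z_\delta(1/t+2/n)\le3y/C_0\le y/200$.

In both cases $\Pr(\xi>z)\le4e^{-cC_0h(1+100z)}$ for all $z\ge0$. Integrating gives $\mathbb E\xi^8\le2^{-48h}$ when $C_0$ is large. ∎

Define
$$
d_{k,\ell}=\lambda_\ell+\Delta_k,\qquad \omega_{k,\ell}=\Big(\frac{\lambda_\ell}{d_{k,\ell}}\Big)^{3/2},\qquad H_\ell=\sum_k\omega_{k,\ell},\qquad v_\ell=\frac1{\lambda_\ell^{2}}\sum_k\Big(\frac{\lambda_\ell}{y_{k,\ell}}\Big)^{3/2}.
$$
The sequence $H_\ell$ is deterministic and nonincreasing, with $1\le H_\ell\le K$. Also $v_0=K$.

**Lemma 4 (Gap estimates).** There are variables $U_\ell\ge0$ with $\|U_\ell\|_8\le4K^{-2}$ such that, for all $k$,
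$$|x_{k,\ell}-d_{k,\ell}|\le d_{k,\ell}/2+\lambda_\ell U_\ell. \tag{7}$$
There are also variables $Z_k\ge1$ with $\|Z_k\|_6\lesssim1$ and $y_{k,\ell}\ge d_{k,\ell}/Z_k$ for all $\ell$. Consequently $\|v_\ell\|_4\lesssim H_\ell/\lambda_\ell^2$.

*Proof.* Consider the estimate of arm $k$ held at level $\ell+1$. It was sampled when the state left some level $i\le\ell$, with parameters $y^\circ=y_{k,i}$ and $h^\circ=h_{k,i}$. Write $y,h$ for the values at level $\ell$, and put $u=y^\circ/y\ge1$. Either $i=\ell$ or the arm was not due at level $\ell$. In both cases,
$$uh<2h^\circ,\qquad h=h^\circ+2(\ell-i)-\log_2u.$$
Since $h\ge2$, these give $u<2+\log_2u$, so $u<4$. It follows that
$$y^\circ\le4x_{k,\ell},\qquad \ell-i\le h^\circ,\qquad y^\circ\le 4y\le\lambda_\ell2^{h}\le\lambda_\ell4^{h^\circ}.$$

Let $\xi_{k,i}$ be the variable of Lemma 3 for arm $k$ at level $i$, or zero if the arm was not sampled there. Put
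$$J_\ell=\sum_k\sum_{i\le\ell}4^{h_{k,i}}\,\xi_{k,i}\,\mathbf 1\{h_{k,i}\ge\ell-i\}.$$
By Lemma 3 and $h_{k,i}\ge L$, each summand has $L^8$ norm at most $(2K)^{-3}2^{-(\ell-i)}$. Thus $\|J_\ell\|_8\le K^{-2}/4$. The estimates at level $\ell+1$ satisfy $|\hat\mu_k-\mu_k|\le0.04\,x_{k,\ell}+\lambda_\ell J_\ell$.

At level $0$, (7) holds with $U_0=0$. If it holds at level $\ell$, then at level $\ell+1$,
$$|\hat\mu_k-\mu_k|\le0.06\Delta_k+e_\ell,\qquad e_\ell=\lambda_\ell(0.06+0.04U_\ell+J_\ell). \tag{8}$$
Hence $|\max_l\hat\mu_l-\mu_*|\le e_\ell$, and
$$|x_{k,\ell+1}-d_{k,\ell+1}|\le0.06\Delta_k+2e_\ell=0.06\Delta_k+\lambda_{\ell+1}(0.48+0.32U_\ell+8J_\ell).$$
So (7) holds with $U_{\ell+1}=U_\ell/2+8J_\ell$, and the norm bound follows by induction.

Now let $Z_k=\sup_\ell d_{k,\ell}/x_{k,\ell}$. Since $d_{k,\ell}$ decreases in $\ell$, we have $y_{k,\ell}\ge d_{k,\ell}/Z_k$. Put $w_\ell=d_{k,\ell}/\lambda_\ell=1+4^\ell\Delta_k$. The ratio $d_{k,\ell}/x_{k,\ell}$ is always at most $w_\ell$. By (7), it is at most $4$ unless $U_\ell>w_\ell/4$. Markov's inequality gives
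$$\mathbb EZ_k^6\le4^6+\sum_{\ell:\,w_\ell>4}w_\ell^6\,(4/w_\ell)^8\lesssim1.$$
Finally, $\lambda_\ell^2v_\ell\le\sum_k\omega_{k,\ell}Z_k^{3/2}$, which gives the bound on $\|v_\ell\|_4$. ∎

**Lemma 5 (Recommended arms).** Let $r_\ell$ be the average gap in $\mathcal A_\ell$, and let $\eta_\ell=1-H_{\ell+1}/H_\ell$. Then $\|r_\ell\|_2\lesssim\lambda_\ell\eta_\ell$.

*Proof.* Put $f_k=\min\{\lambda,\Delta_k\}$ and $\bar f=\sum_k\omega_kf_k/H$. We have $\omega_{k,\ell+1}/\omega_{k,\ell}\le1-3\Delta_k/(\lambda+4\Delta_k)$, so $\lambda\eta\ge\frac35\bar f$. It suffices to show that $\|r\|_2\lesssim\bar f$. By (7), every $k\in\mathcal A$ has $d_k\le(8+2U)\lambda$.

Suppose that $U\le1$. Then $\mathcal A$ contains every arm with $\Delta_k\le\lambda$. Outside $\mathcal A$, $f_k$ therefore takes its largest possible value $\lambda$. So $\bar f$ is at least the $\omega$-weighted average of $f$ over $\mathcal A$. On $\mathcal A$ we have $10^{-3/2}\le\omega_k\le1$ and $f_k\ge\Delta_k/9$. Hence $r\lesssim\bar f$.

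Suppose that $U>1$. Then every $k\in\mathcal A$ satisfies
$$\Delta_k\le(d_k/\lambda)f_k=(d_k/\lambda)^{5/2}\omega_kf_k\le(10U)^{5/2}K\bar f.$$
The claim follows because $\|U^{5/2}\|_2\le\|U\|_8^{5/2}\lesssim K^{-5}$. ∎

### B. Progress through the network

Fix $m$ and $T$. Every phase that starts by round $T$ has $t\le T$, and we consider only these phases. We prove (3) and (4) together, using respectively
$$(S,\theta)=\big(\tau_m+\sqrt K,\ 1/M\big)\qquad\text{and}\qquad(S,\theta)=\big(\tau_m+\sqrt K+\sqrt{KT/M},\ 0\big).$$
Put $\theta_j=0$ in local phases and $\theta_j=\theta$ in global phases. Every team in a local phase has $b>t$.

**Lemma 6 (Scores).** In phase $j$, every agent within distance $2\kappa t$ of $m$ holds a score of at most $2S$.

*Proof.* Scores start at $1$ and at most double in a phase, so scores held in phase $j$ are at most $t$. The claim holds for $j=0$.

Suppose that it holds in a local phase, and let $c$ be the center that Lemma 1 provides for $m$. Its score $s$ is at most $2S$. Its output has score
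$$\max\{s,\min\{2s,\pi(b_c(t))\}\}\le\max\{s,\min\{2t,\pi(b_m(t))\}\}\le2S.$$
Every agent within distance $4\kappa t$ of $m$ is within distance $6\kappa t$ of $c$, and so adopts a score of at most $2S$. This is the claim for the next phase.

In a global phase, the center is within distance $t$ of $m$, and all agents adopt its score. ∎

**Lemma 7 (Pace).** If the state held by $m$ in phase $j$ has level $\ell$, then along its lineage,
$$t\le Y_\ell:=CL\max_{i\le\ell}2^{\ell-i}\big(S\sqrt{v_i/K}+\theta_jv_i\big).$$

*Proof.* We have $h\lesssim L(y/\lambda)^{1/4}$. This gives $\sum_kh_k/y_k^2\lesssim Lv_\ell$ and, by Cauchy–Schwarz, $\sum_kh_k/y_k\lesssim L\sqrt{Kv_\ell}$. A stall therefore implies
$$bt\lesssim L\Big(v_\ell+\frac{v_\ell}{\epsilon^2t}+\frac{\sqrt{Kv_\ell}}\epsilon\Big).$$
Considering the largest of the three terms, we obtain
$$t\lesssim L\,\psi(b)\sqrt{v_\ell/K}+L\min\big\{v_\ell/b,\ \sqrt{tv_\ell/b}\big\}. \tag{9}$$

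Let $P_\ell=\max_{i\le\ell}2^{\ell-i}\sqrt{v_i/K}$. We claim that, up to and including the first global phase, a state held with score $s$ satisfies $t\le C'LsP_\ell$. Initially $t=s=P_0=1$. Each local phase doubles $t$, and there are three cases.

- If the team idles, $s$ doubles.
- If it advances, $P_\ell$ at least doubles and $s$ does not decrease.
- If it stalls, (9) and $b>t$ give $t\lesssim L\pi(b)P_\ell$, and the new score is at least $\pi(b)$.

This proves the claim for a large enough $C'$. Together with Lemma 6, it proves the lemma in these phases. It also gives $t\le Y_\ell$ for the center's state in the first global phase.

In a global phase, an advance at least doubles $Y_\ell$. After a stall, (9) with $b=M$, $\psi(M)\le\tau_m$ and $t\le T$ gives $2t\le Y_\ell$ for either choice of $(S,\theta)$. Induction completes the proof. ∎

### C. Proof of Theorem 1

We split the regret of $m$ between recommended pulls and pulls assigned by Algorithm 1.

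**Recommended pulls.** By Lemma 4, $\|Y_\ell\|_4\lesssim\bar Y_\ell$, where
$$\bar Y_\ell=L\sum_{i\le\ell}2^{\ell-i}\Big(\frac{S\sqrt{H_i/K}}{\lambda_i}+\frac{\theta_jH_i}{\lambda_i^2}\Big).$$
Apply Lemmas 5 and 7, Cauchy–Schwarz and Markov's inequality. They give
$$t\,\mathbb E\big[r_\ell\mathbf 1\{m\text{ holds level }\ell\text{ in phase }j\}\big]\le t\,\|r_\ell\|_2\Pr(Y_\ell\ge t)^{1/2}\lesssim\lambda_\ell\eta_\ell\min\{t,\bar Y_\ell^2/t\}.$$
This bound does not depend on the lineage. Its sum over the local phases is $O(\lambda_\ell\eta_\ell\bar Y_\ell)$, and the same holds for the global phases. Writing $\ell=i+p$,
$$\sum_\ell\lambda_\ell\eta_\ell\bar Y_\ell=L\sum_{p\ge0}2^{-p}\sum_{i\ge0}\eta_{i+p}\Big(S\sqrt{H_i/K}+\frac{\theta_jH_i}{\lambda_i}\Big).$$
Since $\eta_{i+p}\le1-H_{i+p+1}/H_i$, we have
$$\sum_i\eta_{i+p}\sqrt{H_i}\le2\sum_i\big(\sqrt{H_i}-\sqrt{H_{i+p+1}}\big)\le2(p+1)\sqrt K.$$
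Optimal arms cancel in $H_i-H_{i+p+1}$, so
$$\sum_i\frac{\eta_{i+p}H_i}{\lambda_i}\le\sum_{k:\Delta_k>0}\sum_i\frac{\omega_{k,i}}{\lambda_i}\lesssim\sum_{k:\Delta_k>0}\frac1{\Delta_k}.$$
Local phases last $O(\kappa t)$ rounds and have $\theta_j=0$. Global phases last $O(t)$ rounds. Recommended pulls therefore cost
$$O\Big(\kappa LS+L\theta\sum_{k:\Delta_k>0}\frac1{\Delta_k}\Big). \tag{10}$$

**Assigned pulls.** In each phase, $m$ belongs to at most one team. If that team advances, the random shift makes the expected cost to $m$ equal to $b^{-1}\sum_{k\text{ due}}n_k\Delta_k$. Up to a constant, this is at most
$$\sum_{k\text{ due}}\Delta_k\Big(\beta_j\frac{h_k}{y_k^2}+\theta_j\frac{h_k}{y_k^2}+\frac{\min\{h_k,\Lambda\}}{\epsilon by_k}\Big),\qquad\beta_j=\frac1b\Big(1+\frac1{\epsilon^2t}\Big)-\theta_j. \tag{11}$$
By Lemma 6, a local team that contains $m$ and does not idle has $\pi(b)\le4S$. In global phases, $\psi(M)\le\tau_m$ and $t\le T$. In both cases,
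$$0\le\beta_j\le16S^2/(Kt).$$

*The first term of (11).* Order the arms by increasing gap, and fix $k$ and $\ell$. Let $g(y)=\log_2(2Ky/\lambda)/y^2$. On $y\ge\lambda$, this function decreases and satisfies $g(uy)\ge g(y)/u^2$ for $u\ge1$. Put $V=\sum_lg(y_l)$ and $w=d_k/\lambda$.

Lemma 4 gives $g(y_k)\le Z_k^2g(d_k)$. For $l\le k$, (7) gives $y_l\le(2+U)d_k$, so $V\ge kg(d_k)/(2+U)^2$. The empirically best arm has $y=\lambda$, so also $V\ge g(\lambda)\ge wg(d_k)/2$. Hence
$$\mathbb E\,g(y_k)\lesssim\frac{L+\log_2w}{d_k^2},\qquad\mathbb E\,\frac{g(y_k)}V\lesssim\frac1{\max\{k,w\}}.$$

An advance requires $\beta_jV\le t$. The expected contribution of the pair $(k,\ell)$ in phase $j$ is therefore at most a constant times
$$\Delta_k\min\Big\{\frac t{\max\{k,w\}},\ \frac{S^2(L+\log_2w)}{Kt\,d_k^2}\Big\}.$$
Summing over dyadic $t$ gives at most a constant times
$$\frac S{\sqrt K}\cdot\frac{\Delta_k}{d_k}\sqrt{\frac{L+\log_2w}{\max\{k,w\}}}.$$

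We sum the factor after $S/\sqrt K$ over levels.

- Levels with $w\le2$ contribute $O(\sqrt{L/k})$, because $\Delta_k/d_k\le\Delta_k/\lambda_\ell$ is geometric.
- There are $O(L)$ levels with $2<w\le K$, and each contributes $O(\sqrt{L/k})$.
- Levels with $w>K$ contribute $O(\sqrt{L/K})$ in total.

Since $\sum_kk^{-1/2}\le2\sqrt K$, the first term costs $O(L^{3/2}S)$.

*The other terms in local phases.* The second term is zero. From $\psi(b)\le4S$ and $b>2^j$, we get $K/(\epsilon b)\le4S\min\{1,\sqrt{K/2^j}\}$. Also $\Delta_k/y_k\le Z_k$. By (6), the third term costs at most a constant times
$$S\sum_{j\ge0}(L+2j)\min\{1,\sqrt{K/2^j}\}\lesssim L^2S.$$

*The other terms in global phases.* All global teams lie on one lineage. Fix a suboptimal arm $k$. Between consecutive samplings of this arm, $h/y$ at least doubles and $y$ does not increase. So the sums of $h/y$ and of $h/y^2$ over its samplings are at most twice their last terms. Using (6) and $y\ge\Delta_k/Z_k$,
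$$\mathbb E\sum\frac{\Delta_kh}{y^2}\lesssim\frac{\ln(KT)}{\Delta_k},\qquad\mathbb E\sum\frac{\Delta_kh}{y}\lesssim\ln(KT).$$
For this arm, the second term thus costs $O(\theta\ln(KT)/\Delta_k)$ and the third costs $O(\ln(KT)/(\epsilon M))$.

For $\delta>0$, we bound the third term in a second way by splitting the samplings into three groups.

- Those with $h/y\le\Lambda$ cost at most $2\Lambda/(\epsilon M)$ in total.
- For those with $h/y\ge\Lambda/\epsilon$, the third term of (11) is at most the sum of the first two, which we have already bounded.
- At most $1+\log_2(1/\epsilon)$ samplings remain, and each costs at most $\Lambda Z_k/(\epsilon M)$.

So the third term adds $O(L_\delta/(\epsilon M))$ for each suboptimal arm.

Combining these bounds with (10),
$$R_m(T)\lesssim\kappa L^2S+\sum_{k:\Delta_k>0}\Big(\frac{\theta\ln(KT)}{\Delta_k}+\frac{L_\delta}{\epsilon M}\Big).$$
The two choices of $(S,\theta)$ give (3) and (4). Summing (3) over $m$ and using $K/(\epsilon M)\le\tau_m$ gives (5). ∎

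### D. Proof of Theorem 2

**Reduction.** Let $\Delta=1/48$ and $t=\lfloor\min\{T,\tau_m\}\rfloor$. If $t=1$, the first pull already has average regret at least $\Delta/2$. So assume that $t\ge2$, and put $B=B(m,t)$ and $b=|B|$. Since $\psi(b_m(\cdot))$ is nonincreasing, $t\le\psi(b)$. Therefore
$$\epsilon t\le2\max\{\sqrt{K/b},\ K/b\},\qquad b\le K/\epsilon^2,\qquad t\le2K/\epsilon. \tag{12}$$

Consider the transcript of the first $t$ rounds. Let $P_0$ be its law when all means are $1/2$. Let $P_k$ be its law when the agents in $B$ face $\nu^k$ and the others face means $1/2$. Agents outside $B$ cannot influence $m$ in this time, so the actions of $m$ have the same law under $P_k$ as under $\nu^k$.

We will show that
$$\frac1K\sum_k\mathrm{TV}(P_0,P_k)\le\frac14. \tag{13}$$
Then, on average over $k$, agent $m$ pulls the best arm at most $t/K+t/4\le3t/4$ times in expectation. Its average regret is at least $\Delta t/4$, which proves the theorem.

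**Factorization.** Rewards are binary. Given the past transcript, an agent's next output therefore has one of finitely many laws, one for each sequence of its own rewards. Take densities with respect to the average of these laws. The transcript $z$ then has density $\prod_uf_u(z)$, where
$$f_u(z)=\sum_{r\in\{0,1\}^t}q_u(z\mid r)\prod_{i\le t}\Pr(r_i\mid A_{u,i})$$
and $q_u$ is the product of the conditional densities of the outputs of $u$. Only the factor $f_u$ depends on the reward distributions faced by $u$.

Fix $k$. For $u\in B$, let $f_{u,i}$ be the factor when $u$ faces $\nu^k$ in rounds $1,\dots,i$ and means $1/2$ afterwards. Let $F^0_{u,i}$ and $F^1_{u,i}$ be the same factor with row $i$ of the table replaced by all zeros or all ones. Then
$$f_{u,i-1}=\tfrac12(F^0_{u,i}+F^1_{u,i}),\qquad f_{u,i}=f_{u,i-1}+\Delta\,\mathbf 1\{A_{u,i}=k\}(F^1_{u,i}-F^0_{u,i}).$$

Call the pair $(u,i)$ *bad* at $z$ if one of $F^0_{u,i},F^1_{u,i}$ exceeds $e^{2\epsilon}$ times the other. If the pair is not bad, then $f_{u,i}$ and $f_{u,i-1}$ either vanish together or satisfy
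$$|\ln(f_{u,i}/f_{u,i-1})|\le3\epsilon\Delta\,\mathbf 1\{A_{u,i}=k\}. \tag{14}$$

**Bad pairs are rare.** Fix any reward distributions for the other agents. Let $Q^0,Q^1$ be the transcript laws with factors $F^0_{u,i},F^1_{u,i}$. They are mixtures over pairs of tables that differ in one row, so Definition 1 applies to them. The event $W=\{F^1_{u,i}>e^{2\epsilon}F^0_{u,i}\}$ satisfies
$$Q^1(W)\le e^\epsilon Q^0(W)+\delta\le e^{-\epsilon}Q^1(W)+\delta.$$
Thus $Q^0(W)\le Q^1(W)\le2\delta/\epsilon$. By symmetry, $(u,i)$ is bad with probability at most $4\delta/\epsilon$ when the factor of $u$ is $f_{u,i-1}$.

Let $N_u$ count the pulls of arm $k$ by $u$, and put $N=\sum_{u\in B}N_u$. The average of $\mathbb E_0N$ over $k$ is $bt/K$. Let $E$ be the event that no pair is bad. Let $E'$ be the event that $3\epsilon\Delta N_u\le1$ for all $u\in B$.

On $E'$, (14) gives two comparisons.

- If $i$ is the first bad round of $u$, then $f_{u,0}\le e\,f_{u,i-1}$.
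- If $i$ is the last bad round of $u$, then $f_{u,t}\le e\,f_{u,i}\le2e\,f_{u,i-1}$.

Let $P^u$ be the law in which only $u$ faces $\nu^k$. Take a union bound over pairs, using the first comparison for agents that face means $1/2$ and the second for an agent that faces $\nu^k$. For every $u\in B$, this gives
$$P_0(E'\setminus E),\ P^u(E'\setminus E)\le\zeta:=22\,bt\,\delta/\epsilon.$$
By (12), $b\zeta\le44K^3\delta/\epsilon^6$. This is at most $10^{-3}$ when $c$ is small.

**Case $b\le K$.** Let $\rho_u=f_{u,t}/f_{u,0}$, so that $\mathrm{TV}(P_0,P_k)=\mathbb E_0(1-\prod_{u\in B}\rho_u)^+$. On $E$, the integrand is at most $3\epsilon\Delta N$ by (14). Outside $E'$, the same bound is trivial. Hence
$$\mathrm{TV}(P_0,P_k)\le\zeta+3\epsilon\Delta\,\mathbb E_0N.$$
By (12), the average over $k$ is at most $\zeta+6\Delta\le1/4$.

**Case $b>K$.** Now $\epsilon t\le2\sqrt{K/b}\le2$, so $E'$ always holds. On $E$, we have $|\ln\rho_u|\le3\epsilon\Delta N_u\le1$, and therefore $-\ln\rho_u\le1-\rho_u+\ln^2\rho_u$. The first-order term nearly cancels:
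$$\mathbb E_0[(1-\rho_u)\mathbf 1_E]=P_0(E)-P^u(E)\le\zeta.$$
Summing over $u$ and using $N_u\le t$,
$$\mathbb E_0\Big[\mathbf 1_E\ln\frac{dP_0}{dP_k}\Big]\le b\zeta+9\epsilon^2\Delta^2t\,\mathbb E_0N.$$
The right side averages over $k$ to at most $b\zeta+36\Delta^2$. Since $P_0(E)\ge1-\zeta$, the average of $\mathrm{KL}(P_0(\cdot\mid E)\,\|\,P_k)$ is at most $4b\zeta+72\Delta^2$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_k\mathrm{TV}(P_0,P_k)\le\zeta+\sqrt{2b\zeta+36\Delta^2}\le\frac14.$$
This proves (13). The group bound follows by summing over $m$, since the instances $\nu^k$ do not depend on $m$. ∎

### E. Proof of Theorem 3

Contamination and clipping act on each reward separately, so Lemma 2 is unaffected.

Given the assignment of rows, the values summed for arm $k$ are independent, lie in $[0,1]$, and have means within $\alpha$ of $\mu_k$. Lemma 3 therefore holds with $\mu_k$ replaced by the average of these means. Inequality (8) becomes
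$$|\hat\mu_k-\mu_k|\le0.06\Delta_k+e_\ell+\alpha.$$

For a suboptimal arm, $2\alpha\le0.4\Delta_k$, so
$$|x_{k,\ell+1}-d_{k,\ell+1}|\le0.46\Delta_k+2e_\ell.$$
For the optimal arm $k^*$, every other arm $l$ satisfies $\hat\mu_l-\hat\mu_{k^*}\le-0.94\Delta_l+2e_\ell+2\alpha\le2e_\ell$. Hence
$$0\le x_{k^*,\ell+1}-d_{k^*,\ell+1}\le2e_\ell.$$

Thus (7) holds with the same recursion for $U_\ell$, and Lemma 4 remains valid. The rest of the proof of Theorem 1 uses the rewards only through Lemma 4. ∎
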